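\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cost}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bfseries Null Controllability of Degenerate Parabolic Equations from Arbitrary Control Regions under a Sharp Log-Log Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
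\maketitle

\begin{abstract}
We study symmetric, autonomous parabolic equations in divergence form. The bounded diffusion matrix may degenerate on a compact set $K$, and is locally Lipschitz and elliptic on the connected complement. Suppose that the equation is null controllable from one region at positive distance from $K$, with a cost $\cost(T)$ such that $\log\log\cost(T)$ is integrable at $T=0$. We prove that it is then null controllable in every time from every set of positive measure outside $K$. This growth condition is optimal. For every monotone majorant that violates it, we construct a planar equation with one degenerate point which is null controllable in every time from all annuli centered at that point, but in no time from a sector of opening less than $2\pi$. Its cost from annuli obeys the majorant up to a factor $\exp(CT^{-\kappa})$. We also characterize costs of the form $\exp(CT^{-\kappa})$, and the Lebeau--Robbiano spectral inequality, by Hardy--Rellich inequalities near $K$, up to an arbitrarily small loss in the exponent. As an application, in every dimension $N\ge2$, a smooth nonnegative matrix whose determinant has only nondegenerate interior zeros gives null controllability in every time from every set of positive measure.
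\end{abstract}

\section{Introduction}

This paper is concerned with the controlled equation
\begin{equation}\label{eq}
\begin{cases}
\partial_t\varphi-\Div(A(x)\nabla\varphi)=\mathbf 1_\om f, &\text{in }\Om\times(0,T),\\
\varphi=0, &\text{on }\partial\Om\times(0,T),\\
\varphi(0)=\varphi_0, &\text{in }\Om,
\end{cases}
\end{equation}
with initial state $\varphi_0\in L^2(\Om)$ and control $f\in L^2(\Om\times(0,T))$. Our standing assumption is the following.
\begin{itemize}
\item[(H)] $\Om\subset\R^N$ is a bounded $C^2$ domain, $K\subset\ol\Om$ is compact, and $\Om\setminus K$ is nonempty and connected. The matrix $A\in L^\infty(\Om)$ is real, symmetric and nonnegative. It is locally Lipschitz and positive definite on $\ol\Om\setminus K$. The form $\int_\Om A\nabla u\cdot\nabla u\,dx$ on $C_0^\infty(\Om)$ is closable in $L^2(\Om)$.
\end{itemize}
Closability is automatic when $|K|=0$. A measurable set $\om\subset\Om$ is called \emph{admissible} if $|\om\setminus K|>0$. We write $\cost_\om(T)\in[0,\infty]$ for the cost of null controllability from $\om$ in time $T$. A nonincreasing function $M$ on $(0,1]$ satisfies the \emph{log-log condition} if
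\begin{equation}\label{loglog}
\int_0^1\log^+\log^+M(T)\,dT<\infty .
\end{equation}

For uniformly parabolic equations, the position of the control region does not affect null controllability \cite{FI,LR,AEWZ,BM}. For degenerate equations this has been examined one operator at a time; see \cite{ACF,CMV} for degeneracy at the boundary, and \cite{LW} for a recent spectral inequality on measurable sets. The case $A=|x|^\alpha I$, $0<\alpha<2$, with $0\in\Om$, was first treated in \cite{WHLY} with a special control region tied to the origin. Yang, Guo and Zhong \cite{YGZ} then considered an arbitrary open region away from the origin, using Carleman estimates for uniformly parabolic approximations. The inverse-square potential has a similar history: the control surrounds the singularity in \cite{VZ}, and this restriction was removed by a new Carleman weight in \cite{Erv}. On the other hand, position does matter for the critical Grushin equation. It is null controllable from a vertical strip after a positive minimal time \cite{BCG}, but in no time if the control misses a horizontal strip \cite{Koe}.

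We address the general question behind \cite{YGZ}: if a degenerate equation can be controlled in every time from a region that avoids the degeneracy, can the control be placed anywhere else? The answer is yes when the cost from the first region satisfies \eqref{loglog} (Theorem \ref{T:move}). Only (H) is needed, and the hypothesis depends only on $A$ near $K$ (Proposition \ref{P:local}). In general the answer is no, and no weaker growth condition can replace \eqref{loglog} (Theorem \ref{T:sharp}). For instance, a cost $\exp\exp(CT^{-b})$ is sufficient when $b<1$ and insufficient when $b=1$. The counterexamples are planar and anisotropic. Their matrices are continuous, and are analytic and positive definite except at one interior point. We do not claim that \eqref{loglog} is necessary for each individual equation.

We then give a criterion that involves neither time nor a control region (Theorem \ref{T:HR}). Under (H), a cost $\exp(CT^{-\kappa})$ for some $\kappa$ from a region away from $K$ is equivalent to a spectral inequality with some exponent below one. Both are equivalent to the inequalities
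\[
\|L^kv\|_{L^2}\ge (ck^{1/\gamma})^k\|v\|_{L^2},\qquad k\ge1,\qquad L=-\Div(A\nabla\,\cdot\,),
\]
for some $\gamma<1$ and all $v\in D(L^k)$ supported near $K$. The exponents correspond up to an arbitrarily small loss, and exactly in the classical case $\gamma=1/2$.

The criterion applies to degenerate points of smooth matrices (Theorem \ref{T:points}). If $N\ge2$, $A$ is smooth, and $\det A$ vanishes only at interior points where its Hessian is positive definite, then \eqref{eq} is null controllable in every time from every set of positive measure. These operators are hypoelliptic of step two. For the step-two operators of Grushin and Heisenberg type, whose degeneracy is not isolated, the same conclusion is false \cite{BCG,BC,Van}. The theorem also covers $|x|^\alpha I$, and so contains the controllability theorem of \cite{YGZ}.

Several tools come from earlier work. We use the propagation of smallness of Logunov and Malinnikova \cite{LM} as Burq and Moyano did \cite{BM}, and the iteration in time of \cite{Mil,PW,AEWZ}. Condition \eqref{loglog} is that of Levinson's theorem on holomorphic functions \cite{Lev}, and we sum the time steps as in Domar's proof of that theorem \cite{Dom}. Treating part of the domain as a black box follows Burq and Zworski \cite{BZ}. Resolvent conditions for parabolic control are due to Duyckaerts and Miller \cite{DM}, and Lemma \ref{L:res} is a localized version of their idea. Holomorphic continuation in a Fourier parameter was used by Koenig \cite{Koe} to disprove null controllability.

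The paper is arranged as follows. Section \ref{S2} sets up the solution spaces and two properties of solutions. Section \ref{S3} moves the control region. Section \ref{S4} proves the Hardy--Rellich criterion, and Section \ref{S5} applies it to degenerate interior points. Section \ref{S6} shows that the log-log condition is optimal.

\section{Solution spaces}\label{S2}

\subsection{Solution spaces}

Let $\mathfrak a$ be the closure of the form in (H), and let $L\ge0$ be the associated self-adjoint operator in $L^2(\Om)$. We do not assume that its spectrum is discrete. Solutions of \eqref{eq} are defined by the semigroup $e^{-tL}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Om)$, and $\|\cdot\|_E$ for the norm of $L^2(E\cap\Om)$. Neighborhoods of $K$ are relatively open in $\ol\Om$. By duality, $\cost_\om(T)$ is the best constant in
\begin{equation}\label{obs}
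\|u(T)\|\le\cost_\om(T)\,\|u\|_{L^2(\om\times(0,T))},\qquad u(t)=e^{-tL}u_0 .
\end{equation}
It is nonincreasing in $T$, and it is finite exactly when \eqref{eq} is null controllable in time $T$.

We use three standard facts. First, if $\chi$ is smooth and locally constant near $K$, then $\chi D(L)\subset D(L)$ and
\begin{equation}\label{comm}
L(\chi u)=\chi Lu-2A\nabla\chi\cdot\nabla u-\Div(A\nabla\chi)\,u .
\end{equation}
Second, if $v\in D(L)$ vanishes on an open subset of $\Om\setminus K$, then so does $Lv$. Third, $\cos(t\sqrt L)$ enlarges supports by a distance of at most $\|A\|_\infty^{1/2}|t|$. This is the finite propagation speed, equivalent to the Davies--Gaffney estimate \cite{Sik}.

\subsection{Two properties of solutions}

The first property uses $A$ only outside $K$.

\begin{lemma}\label{L:prop}
Let $S\subset\ol\Om\setminus K$ be compact and let $\om$ be admissible. There exist $C>0$ and $\theta\in(0,1)$ such that
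\[
\|g\|_S\le C\,\|g\|_\om^\theta\,\|e^{\sqrt L}g\|^{1-\theta}\qquad\text{for all }g\in D(e^{\sqrt L}).
\]
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 5.1]{LM}. Let $F$ solve a uniformly elliptic equation in divergence form, with Lipschitz coefficients, in a bounded domain $G\subset\R^{N+1}$. Let $G'\subset G$ be compact, and let $E\subset G'$ have $N$-dimensional Hausdorff content at least $m>0$. Then
\begin{equation}\label{LMineq}
\sup_{G'}|\nabla F|\le C\Big(\sup_E|\nabla F|\Big)^\theta\Big(\sup_G|\nabla F|\Big)^{1-\theta},
\end{equation}
where $C$ and $\theta$ depend only on $G$, $G'$, $m$ and the coefficients.

We may assume that $g$ is real and that $\om\Subset\Om\setminus K$. The function $F(s,\cdot)=L^{-1/2}\sinh(s\sqrt L)g$ solves
\[
\partial_s^2F+\Div(A\nabla F)=0\quad\text{in }(-1,1)\times(\Om\setminus K),
\]
vanishes on $\partial\Om\setminus K$, and satisfies $\nabla_{s,x}F=(g,0)$ at $s=0$. By local elliptic estimates, $|\nabla F|\le C\|e^{\sqrt L}g\|$ on each compact subset of $(-1,1)\times(\ol\Om\setminus K)$. The set
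\[
E'=\{x\in\om:\ |g(x)|^2\le 2\|g\|_\om^2/|\om|\}
\]
has measure at least $|\om|/2$. We apply \eqref{LMineq} with $E=\{0\}\times E'$. Since $\Om\setminus K$ is connected, this bounds $|\nabla F|$ by $C\|g\|_\om^\theta\|e^{\sqrt L}g\|^{1-\theta}$ on any given compact subset of $(-1,1)\times(\Om\setminus K)$.

Near a point of $\partial\Om\setminus K$ there are $W^{2,\infty}$ coordinates in which the odd extension of $F$ solves an equation of the same kind in a full neighborhood \cite[Section 3]{BM}. A second application of \eqref{LMineq}, with $E$ an interior ball, extends the bound to that point and its vicinity, with a smaller $\theta$. Finitely many such neighborhoods, together with an interior compact set, cover $S$.
\end{proof}

The second property is the iteration of \cite{Mil,PW}, written for arbitrary time steps.

\begin{lemma}\label{L:iter}
Let $\mathcal H\subset L^2(\Om)$ be a subspace invariant under $e^{-tL}$, let $\theta\in(0,1)$, and let $M:(0,1]\to[1,\infty)$. Suppose that every $u(t)=e^{-tL}u_0$ with $u_0\in\mathcal H$ satisfies
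\begin{equation}\label{interp}
\|u(\tau)\|\le M(\tau)\,\|u\|_{L^2(\om\times(0,\tau))}^\theta\,\|u_0\|^{1-\theta},\qquad 0<\tau\le1 .
\end{equation}
If $\tau_j\in(0,1]$ and $\sum_{j\ge0}\tau_j\le T$, then \eqref{obs} holds on $\mathcal H$ with the constant $\prod_{j\ge0}M(\tau_j)^{(1-\theta)^j}$.

In particular, if $M(\tau)=B\exp(C\tau^{-\kappa})$ and $T\le1$, then \eqref{obs} holds on $\mathcal H$ with the constant $B^{1/\theta}\exp(C'T^{-\kappa})$, where $C'$ depends only on $C,\kappa,\theta$.
\end{lemma}

\begin{proof}
Put $t_0=T$ and $t_{j+1}=t_j-\tau_j$. Take any $O>\|u\|_{L^2(\om\times(0,T))}$ and set $p_j=\|u(t_j)\|/O$. By \eqref{interp}, $p_j\le M(\tau_j)p_{j+1}^{1-\theta}$. Since the sequence $p_j$ is bounded, iteration gives the first claim. For the second, choose $\tau_j=T(1-q)q^j$ with $1-\theta<q^\kappa<1$.
\end{proof}

\section{Change of the control region}\label{S3}

\begin{theorem}\label{T:move}
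Assume {\rm(H)}. Suppose that $\cost_{\om_0}$ satisfies the log-log condition for one measurable set $\om_0\subset\Om$ with $\dist(\om_0,K)>0$. Then \eqref{eq} is null controllable in every time $T>0$ from every admissible set $\om$.

If moreover $\cost_{\om_0}(T)\le\exp(CT^{-\kappa})$ on $(0,1]$ for some $\kappa\ge1$, then $\cost_\om(T)\le\exp(C_\om T^{-\kappa})$ on $(0,1]$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{L:prop} with $S=\ol{\om_0}$ and $g=u(t)$, and note that $\|e^{\sqrt L}u(t)\|\le e^{1/(4t)}\|u_0\|$. For $\tau\le1$, H\"older's inequality in time gives
\[
\|u(\tau)\|\le\cost_{\om_0}(\tau/2)\|u\|_{L^2(\om_0\times(\tau/2,\tau))}
\le C\,\cost_{\om_0}(\tau/2)\,e^{1/(2\tau)}\|u\|_{L^2(\om\times(0,\tau))}^\theta\|u_0\|^{1-\theta}.
\]
Thus \eqref{interp} holds with a nonincreasing function $M\ge e$ that satisfies \eqref{loglog}. The second assertion now follows from Lemma \ref{L:iter}.

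For the first assertion, let $\sigma(s)$ be the measure of $\{\tau\in(0,1]:\log\log M(\tau)>s\}$. This function is nonincreasing, and it is integrable on $(0,\infty)$ by \eqref{loglog}. Fix $h>0$ with $(1-\theta)e^h<1$, and put
\[
\tau_j=\sigma(s+jh)+e^{-s-jh},\qquad j\ge0 .
\]
For $s$ large we have $\sum_j\tau_j\le\min\{1,T\}$. Since $M$ is nonincreasing and $\tau_j>\sigma(s+jh)$, we have $\log M(\tau_j)\le e^{s+jh}$. Lemma \ref{L:iter} yields
\[
\log\cost_\om(T)\le e^s\sum_{j\ge0}\big((1-\theta)e^h\big)^j<\infty. \qedhere
\]
\end{proof}

The hypothesis of this theorem can be expressed without a control region. For a neighborhood $U$ of $K$, let $\Gamma_U(T)\in[0,\infty]$ be the best constant in
\[
\|v(T)\|\le\Gamma_U(T)\,\|\partial_tv+Lv\|_{L^2(\Om\times(0,T))},
\]
where $v\in H^1(0,T;L^2(\Om))\cap L^2(0,T;D(L))$ vanishes outside $U$. No condition is imposed on $v(0)$. Two matrices that satisfy (H) and agree near $K$ have the same $\Gamma_U$ for small $U$.

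\begin{proposition}\label{P:local}
Assume {\rm(H)}. The cost $\cost_{\om_0}$ satisfies the log-log condition for some $\om_0$ at positive distance from $K$ if and only if $\Gamma_U$ satisfies it for some neighborhood $U$ of $K$.
\end{proposition}

\begin{proof}
Given $\om_0$, choose $U$ disjoint from it. Write $v=e^{-tL}v(0)+w$. By Duhamel's formula, $\|w(t)\|\le\|\partial_tv+Lv\|_{L^2(\Om\times(0,T))}$ for $t\le T\le1$. On $\om_0$ we have $e^{-tL}v(0)=-w$. Hence $\Gamma_U\le1+\cost_{\om_0}$.

Conversely, given $U$, choose smooth functions $\chi,\chi_1$ with values in $[0,1]$ such that $\chi=1$ and $\chi_1=0$ near $K$, $\chi=0$ on $\Om\setminus U$, and $\chi_1=1$ on the support of $1-\chi$. Let $\om_0=\Om\cap\{\chi_1\ne0\}$ and $u=e^{-tL}u_0$. By \eqref{comm} and the parabolic Caccioppoli inequality with the cut-off $\chi_1$,
\[
\|(\partial_t+L)(\chi u)\|_{L^2(\Om\times(\tau,3\tau))}\le C\tau^{-1/2}\|u\|_{L^2(\om_0\times(0,3\tau))}.
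\]
For $2\tau<t<3\tau$ we have $\|u(3\tau)\|\le\|\chi u(t)\|+\|u(t)\|_{\om_0}$. We estimate $\chi u(t)$ by the definition of $\Gamma_U$ on $(t-\tau,t)$, and average over $t$. This gives $\cost_{\om_0}(3\tau)\le C\tau^{-1/2}(1+\Gamma_U(\tau))$.
\end{proof}

\section{Hardy--Rellich inequalities}\label{S4}

For $\gamma\in[1/2,1)$ we compare three properties.
\begin{itemize}
\item[(C$_\gamma$)] For some $\om_0$ at positive distance from $K$, one has $\cost_{\om_0}(T)\le\exp(CT^{-\gamma/(1-\gamma)})$ on $(0,1]$.
\item[(R$_\gamma$)] For some neighborhood $U$ of $K$ and some $c>0$, one has $\|L^kv\|\ge(ck^{1/\gamma})^k\|v\|$ for all $k\ge1$ and all $v\in D(L^k)$ vanishing outside $U$.
\item[(S$_\gamma$)] For every admissible $\om$ there is $C$ such that $\|g\|\le\exp(C\mu^\gamma)\|g\|_\om$ for all $\mu\ge1$ and all $g$ in the range of $\mathbf 1_{[0,\mu]}(L)$.
\end{itemize}
By Theorem \ref{T:move}, the bound in (C$_\gamma$) passes to every admissible set.

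\begin{theorem}\label{T:HR}
Assume {\rm(H)}. For $1/2\le\gamma<\gamma'<1$,
\[
\mathrm{(S_\gamma)}\Longrightarrow\mathrm{(C_\gamma)}\Longrightarrow\mathrm{(R_\gamma)}\Longrightarrow\mathrm{(S_{\gamma'})}.
\]
The properties {\rm(C$_{1/2}$)}, {\rm(R$_{1/2}$)} and {\rm(S$_{1/2}$)} are equivalent.
\end{theorem}

\begin{proof}
Put $\kappa=\gamma/(1-\gamma)$, so that $1+1/\kappa=1/\gamma$. There are three steps.

\emph{Step 1: {\rm(S$_\gamma$)} implies {\rm(C$_\gamma$)}.} This is the usual Lebeau--Robbiano implication \cite{Mil}. Let $\om\Subset\Om\setminus K$ be a ball, and let $\tau/2\le t\le\tau\le1$. Splitting $u(t)$ at the frequency $\mu\ge1$ gives
\[
\|u(\tau)\|\le 2e^{C\mu^\gamma}\big(\|u(t)\|_\om+e^{-\mu\tau/2}\|u_0\|\big)
\le 2e^{C'\tau^{-\kappa}}\big(e^{\mu\tau/4}\|u(t)\|_\om+e^{-\mu\tau/4}\|u_0\|\big).
\]
We optimize in $\mu$ and average over $t$. The result is \eqref{interp} with $\theta=1/2$ and $M(\tau)=\exp(C\tau^{-\kappa})$, so Lemma \ref{L:iter} applies.

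\emph{Step 2: {\rm(C$_\gamma$)} implies {\rm(R$_\gamma$)}.} Choose $U$ with $\ol U\cap\ol{\om_0}=\emptyset$. Let $v\in D(L^k)$ vanish outside $U$, with $\|v\|=1$, and put $\Lambda=\|L^kv\|^{1/k}$. The functions $L^jv$ vanish on $\om_0$. By Taylor's formula, and by Jensen's inequality for the spectral measure of $v$,
\[
\|e^{-tL}v\|_{\om_0}\le\frac{(t\Lambda)^k}{k!},\qquad \|e^{-TL}v\|\ge e^{-T(Lv,v)}\ge e^{-T\Lambda}.
\]
Take $T=k^{-1/\kappa}$ in \eqref{obs}, and put $p=T\Lambda/k=\Lambda k^{-1/\gamma}$. Then $e^{-pk}\le e^{Ck}(ep)^k$. Hence $p\ge c$ for a constant $c>0$ independent of $k$ and $v$.

\emph{Step 3: {\rm(R$_\gamma$)} implies a spectral inequality.} Choose a neighborhood $U'$ of $K$ and $\delta\in(0,1]$ such that every point of $\Om$ within distance $\|A\|_\infty^{1/2}\delta$ of $U'$ lies in $U$. Put $S=\ol\Om\setminus U'$ and
\[
\Pi(\la)=\left(\frac{\sin(\delta\sqrt\la/2k)}{\delta\sqrt\la/2k}\right)^{2k}.
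\]
This function is an average of $\cos(t\sqrt\la)$ over $|t|\le\delta$. It satisfies
\[
0\le\Pi\le1,\qquad \la^k\Pi(\la)\le(2k/\delta)^{2k},\qquad \Pi\ge2^{-k}\ \text{ on }[0,k^2].
\]
Let $g$ be in the range of $\mathbf 1_{[0,\mu]}(L)$. Take $k=\lceil C_1\mu^\gamma\rceil$, with $C_1\ge1$ so large that $ck^{1/\gamma}\ge4\mu$. Note that $k^2\ge\mu$. By the finite propagation speed,
\[
v=\Pi(L)(\mathbf 1_{U'}g)=\Pi(L)g-\Pi(L)(\mathbf 1_Sg)
\]
vanishes outside $U$, and it belongs to $D(L^k)$. Therefore
\[
2^{-k}\|g\|-\|g\|_S\le\|v\|\le(4\mu)^{-k}\|L^kv\|\le4^{-k}\|g\|+\Big(\frac{k^2}{\delta^2\mu}\Big)^k\|g\|_S .
\]
Together with Lemma \ref{L:prop}, this gives
\[
\|g\|\le4\Big(\frac{2k^2}{\delta^2\mu}\Big)^k\|g\|_S\le C\big(C\mu^{2\gamma-1}\big)^ke^{\sqrt\mu}\,\|g\|_\om^\theta\|g\|^{1-\theta}.
\]
This proves (S$_{\gamma'}$) for every $\gamma'>\gamma$, and (S$_{1/2}$) when $\gamma=1/2$.
\end{proof}

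The whole family of inequalities in (R$_\gamma$) follows from one second-order estimate.

\begin{lemma}\label{L:res}
Assume {\rm(H)} and let $\gamma\in[1/2,1)$. Suppose that
\begin{equation}\label{res}
(1+\la)^{1-\gamma}\|v\|\le C\|(L-\la)v\|
\end{equation}
for all $\la\ge0$ and all $v\in D(L)$ vanishing outside a fixed neighborhood $U_1$ of $K$. Then {\rm(R$_\gamma$)} holds.
\end{lemma}

\begin{proof}
Choose $U$ with $\ol U\subset U_1$. Let $v\in D(L^k)$ vanish outside $U$, with $\|v\|=1$. Put $\Lambda=\|L^kv\|^{1/k}$ and $T=k/(e\sqrt\Lambda)$. By \eqref{res} with $\la=0$, we have $\Lambda\ge\|Lv\|\ge c$. We must show that $T\le C\Lambda^{\gamma-1/2}$, and so we may assume that $T\ge1$ and that $k$ is large.

Consider the Taylor polynomial of $\cos(t\sqrt L)v$,
\[
y(t)=\sum_{j<k}\frac{(-1)^jt^{2j}}{(2j)!}L^jv .
\]
Its values lie in $D(L)$ and vanish outside $U_1$. For $|t|\le T$, each of the quantities
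\[
\|y-\cos(t\sqrt L)v\|,\qquad\|y'+\sqrt L\sin(t\sqrt L)v\|,\qquad\|y''+Ly\|
\]
is at most $4k^2(T^2\Lambda)^k/(2k)!\le4k^24^{-k}$. Since $T\le Ck$, this is at most $1/(4T)$ for large $k$.

Fix $\chi\in C_0^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. Put $\chi_T(t)=\chi(t/T)$ and $w=\chi_Ty$. Let $|\cdot|_s$ denote the norm of $H^s(\R;L^2(\Om))$. Since $\int_{-T/2}^{T/2}\cos^2(ta)\,dt\ge T/4$ for every real $a$, and $\|\sqrt Lv\|^2\le\Lambda$, we have
\[
|w|_0\ge cT^{1/2},\qquad |w|_1\le C(\Lambda T)^{1/2}.
\]
Moreover,
\[
w''+Lw=\chi_T(y''+Ly)+2(\chi_T'y)'-\chi_T''y,
\]
so $|w''+Lw|_{-1}\le CT^{-1/2}$. Applying \eqref{res} to the Fourier transform $\widehat w(s)$, with $\la=s^2$, gives $|w|_{1-2\gamma}\le CT^{-1/2}$. Finally, by interpolation,
\[
cT^\gamma\le|w|_0^{2\gamma}\le|w|_{1-2\gamma}\,|w|_1^{2\gamma-1}\le CT^{\gamma-1}\Lambda^{\gamma-1/2}.
\]
This is the required bound.
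\end{proof}

\section{Degenerate interior points}\label{S5}

In this section $N\ge2$ and $K$ is a finite subset of $\Om$. We consider two kinds of points $x_0\in K$.
\begin{itemize}
\item \emph{Homogeneous points}: $A(x_0+z)=|z|^\alpha A_0(z/|z|)$ for small $z$, with $0\le\alpha<2$.
\item \emph{Morse points}: $A$ is $C^\infty$ near $x_0$, $\det A(x_0)=0$, and the Hessian of $\det A$ at $x_0$ is positive definite.
\end{itemize}
We verify \eqref{res} near each kind of point. We may take $x_0=0$ and $v$ real, and we write $F=(L-\la)v$.

\begin{lemma}\label{L:hom}
Near a homogeneous point, \eqref{res} holds with $\gamma=1/2$.
\end{lemma}

\begin{proof}
This is the classical dilation identity. Let $v_t(z)=e^{Nt/2}v(e^tz)$ and $Dv=z\cdot\nabla v+\frac N2v$. For functions in the form domain supported near $0$, we have $(v,Dv)=0$ and
\[
\|v\|+\|Dv\|\le C\|z\cdot\nabla v\|\le C\mathfrak a(v,v)^{1/2}.
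\]
Homogeneity gives $(Lv,v_t)=e^{(2-\alpha)t}(Lv,v_{-t})$ for small $t$. Differentiating at $t=0$, we find
\[
(2-\alpha)\mathfrak a(v,v)=2(Lv,Dv)=2(F,Dv).
\]
Hence $\|v\|^2+\mathfrak a(v,v)\le C\|F\|^2$. It follows that $\la\|v\|^2=\mathfrak a(v,v)-(F,v)\le C\|F\|^2$.
\end{proof}

\begin{lemma}\label{L:morse}
For every $\gamma\in(1/2,1)$, inequality \eqref{res} holds in some neighborhood of a Morse point.
\end{lemma}

\begin{proof}
We divide the proof into four steps.

\emph{Step 1: normal form.} If $A(0)\zeta=0$, then the nonnegative function $A(z)\zeta\cdot\zeta$ is $O(|z|^2)$. A kernel of dimension at least two would therefore give $\det A=O(|z|^4)$. So the kernel is a line. Choose linear coordinates $z=(x,y)\in\R^{N-1}\times\R$ such that $dy$ spans this kernel, and the $y$-axis is orthogonal to $\{y=0\}$ for the Hessian of $\det A$. For a covector $\zeta=(\xi,\eta)$, completing the square gives
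\[
H(\zeta):=A\zeta\cdot\zeta=a(\xi+\beta\eta)\cdot(\xi+\beta\eta)+q\eta^2 .
\]
Here the matrix $a$ is positive definite, $\beta=Bx+\beta_0y+O(|z|^2)$, and
\[
q=\det A/\det a=Q(x)+q_0y^2+O(|z|^3),
\]
with $Q$ a positive definite quadratic form and $q_0>0$.

Replacing the coordinate $y$ by $y(1-\beta_0\cdot x)$ makes $\beta_0=0$ and preserves the rest of this description. Lebesgue measure becomes $d\sigma=\sigma(z)dz$, with $\sigma$ smooth and positive. We now have
\[
H=H_0+q_0y^2\eta^2+H_1,\qquad H_0=a(0)(\xi+Bx\,\eta)\cdot(\xi+Bx\,\eta)+Q(x)\eta^2 .
\]
The coefficients of $\xi_i\xi_j$, $\xi_i\eta$ and $\eta^2$ in $H_1$ are $O(|z|)$, $O(|z|^2)$ and $O(|z|^3)$ respectively. We use the same letters for the associated bilinear forms. Near $0$,
\begin{equation}\label{Hsize}
H_0\simeq|\xi|^2+|x|^2\eta^2,\qquad H\simeq|\xi|^2+|z|^2\eta^2,\qquad |H_1(\zeta,\zeta')|\le C|z|\sqrt{H(\zeta)H(\zeta')}.
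\end{equation}

By the Morse lemma, $q=\sum_jh_j^2$ for a smooth local coordinate system $(h_j)$. Thus $L=\sum X_j^*X_j$ near $0$, where the $X_j$ are the components of $a^{1/2}(\nabla_x+\beta\partial_y)$ and the fields $h_j\partial_y$. These fields and their first brackets span $\R^N$. By H\"ormander's theorem \cite{Hor}, $e^{-tL}v$ is smooth near $0$ for $t>0$. Cutting it off, using \eqref{comm} and letting $t\to0$, we see that it suffices to prove \eqref{res} for $v\in C_0^\infty(\{|z|<r\})$ with $r$ small.

\emph{Step 2: the multiplier.} Let $\e\in(0,1)$. Until $\e$ and $r$ are fixed, the constants are independent of both. Put
\[
Z=x\cdot\nabla_x+2y\partial_y,\qquad\rho=(|x|^4+y^2)^{1/2},\qquad\phi=|x|/\rho,\qquad Y=\rho^\e Z .
\]
The covector $n=\nabla\log\rho=\rho^{-2}(2|x|^2x,\,y)$ and the field $Z$ satisfy
\begin{equation}\label{nZ}
H_0(n)\le C\phi^2,\quad H(n)\le C(1+\phi^2),\quad \phi^2(Z\cdot\zeta)^2\le CH_0(\zeta),\quad (Z\cdot\zeta)^2\le CH(\zeta).
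\end{equation}
For a vector field $X$, let $\mathcal B_X=\nabla_\zeta H\cdot\nabla_z(X\cdot\zeta)-X\cdot\nabla_zH$. Then
\begin{align*}
\mathcal B_Z&=(\xi\cdot\nabla_\xi+2\eta\partial_\eta-x\cdot\nabla_x-2y\partial_y)H=2H_0+O(|z|)H,\\
\mathcal B_Y&=\rho^\e\big[\mathcal B_Z+2\e H(\zeta,n)\,(Z\cdot\zeta)\big].
\end{align*}
We split $H(\zeta,n)(Z\cdot\zeta)$ according to the three terms of $H$. By \eqref{Hsize} and \eqref{nZ}, the contribution of $H_0$ is $O(H_0)$, and that of $H_1$ is $O(|z|)H$. The middle term contributes
\[
q_0\rho^{-2}y^3\eta\,(x\cdot\xi+2y\eta)\ge2q_0(y^2-|x|^4)\eta^2-C|z|H .
\]
Hence, for small $\e$ and $|z|<r$,
\begin{equation}\label{pos}
\mathcal B_Y\ge\rho^\e\big[(2-C\e)H_0+4\e q_0y^2\eta^2-CrH\big]\ge\rho^\e\big[H_0+(c\e-Cr)H\big].
\end{equation}

\emph{Step 3: a weighted estimate.} Define
\[
E_0=\int\rho^\e H_0(\nabla v)\,d\sigma,\qquad E=\int\rho^\e H(\nabla v)\,d\sigma .
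\]
We have $\Div(\rho^\e\phi^2Z)=(N-1+2\e)\rho^\e\phi^2$, $\Div_x(\rho^\e x)\ge\rho^\e$ and $\Div_xx\ge1$. Multiply each of these relations by $v^2$ and integrate by parts. Using \eqref{nZ} and $|x|^2\le\rho^\e$, we obtain
\begin{equation}\label{hardy}
\int\rho^\e\phi^2v^2\,d\sigma\le CE_0,\qquad\int\rho^\e v^2\,d\sigma\le Cr^2E_0,\qquad\|v\|^2\le CE_0 .
\end{equation}
The first of these is a weighted form of Garofalo's Hardy inequality \cite{Gar}.

The divergence of $Y$ with respect to $d\sigma$ is $g=\rho^\e(N+1+2\e+Z\log\sigma)$. Both $Y$ and $g$ belong to $W^{1,1}$ near $0$. Integration by parts gives $(v,2Yv+gv)=0$ and
\[
(F,2Yv+gv)=\int\mathcal B_Y(z,\nabla v)\,d\sigma+\int v\,H(\nabla v,\nabla g)\,d\sigma .
\]
By \eqref{nZ}, $H(\nabla g)^{1/2}\le C\rho^\e(1+\e\phi)$. By \eqref{hardy}, the last integral is therefore bounded in absolute value by
\[
C(r+\e)\sqrt{E_0E}\le E_0+C(r+\e)^2E .
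\]
Now fix $\e\le2\gamma-1$ small, and then $r$ much smaller than $\e$. From \eqref{pos} we get $E\le C\|F\|\,\|2Yv+gv\|$. Also $\|2Yv+gv\|^2\le CE$, by \eqref{nZ} and \eqref{hardy}. Thus $E\le C\|F\|^2$. Testing the equation $(L-\la)v=F$ with $\rho^\e v$ and using \eqref{hardy} once more, we conclude that
\begin{equation}\label{weighted}
\|v\|^2+\la\int|x|^{2\e}v^2\,d\sigma\le\|v\|^2+\la\int\rho^\e v^2\,d\sigma\le C\|F\|^2 .
\end{equation}

\emph{Step 4: removing the weight.} By \eqref{weighted} we may assume $\la\ge1$. For every $s>0$, the Poincar\'e inequality in the variable $x_1$ on $(-2s,2s)$ gives
\[
\|v\|^2\le Cs^{-2\e}\int|x|^{2\e}v^2\,d\sigma+Cs^2\|\nabla_xv\|^2 .
\]
Here $\|\nabla_xv\|^2\le C(Lv,v)\le C\la\|v\|^2+C\la^{-1}\|F\|^2$. Taking $s=c\la^{-1/2}$ with $c$ small, we obtain $\|v\|^2\le C\la^{\e-1}\|F\|^2$. Since $\e\le2\gamma-1$, this proves \eqref{res}.
\end{proof}

A function supported in small disjoint neighborhoods of the points of $K$ splits into orthogonal pieces, and so does its image under $L-\la$. Hence Lemmas \ref{L:hom}, \ref{L:morse} and \ref{L:res}, together with Theorems \ref{T:HR} and \ref{T:move}, give the following result.

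\begin{theorem}\label{T:points}
Let $N\ge2$. Assume {\rm(H)}, and let $K\subset\Om$ consist of finitely many points, each of which is homogeneous or Morse. Then \eqref{eq} is null controllable in every time from every measurable set $\om\subset\Om$ of positive measure. The spectral inequality {\rm(S$_\gamma$)} holds for every $\gamma\in(1/2,1)$, and for every $\kappa>1$,
\[
\cost_\om(T)\le\exp(C_{\om,\kappa}T^{-\kappa}),\qquad0<T\le1 .
\]
If all the points are homogeneous, one can take $\gamma=1/2$ and $\kappa=1$.
\end{theorem}

\begin{remark}
The operators
\[
\Delta_x+\partial_y(|z|^2\partial_y),\qquad
(\partial_{x_1}-x_2\partial_y)^2+(\partial_{x_2}+x_1\partial_y)^2+\partial_y(|z|^2\partial_y)
\]
both have $\det A=|z|^2$, so the theorem applies to them. The proof of Lemma \ref{L:morse} places no restriction on the size of the matrix $B$, which encodes the brackets of the horizontal fields.
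\end{remark}

\section{Optimality of the log-log condition}\label{S6}

\subsection{A family of planar equations}

Let $m:(0,1]\to[1,\infty)$ be nonincreasing. Let $\nu\in(0,1/5]$ be an absolute constant, to be fixed in Lemma \ref{L:branch}. Define the holomorphic function
\[
p(\xi)=\int_0^1\frac{(m(t)\xi)^\nu}{1+(m(t)\xi)^\nu}\,dt,\qquad\xi\in\C\setminus(-\infty,0].
\]
The imaginary part of $p(\xi)$ has the sign of $\im\xi$. The derivative of the logarithm of the integrand with respect to $\log\xi$ has modulus at most $\nu$, and it is positive for $\xi>0$. Hence
\begin{equation}\label{p1}
\Big|\frac{p(\xi)}{p(|\xi|)}-1\Big|\le e^{\pi\nu}-1<1,\qquad 1\le\frac{p(\xi')}{p(\xi)}\le\Big(\frac{\xi'}{\xi}\Big)^\nu\quad(0<\xi\le\xi').
\end{equation}
For $\xi>0$ and $0<t\le1$ we also have
\begin{equation}\label{p2}
0<p(\xi)\le\min\{1,\ t+(m(t)\xi)^\nu\},\qquad\int_0^1\frac{p(\xi)}{\xi}\,d\xi=\frac1\nu\int_0^1\log(1+m^\nu)\,dt .
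\end{equation}

Let $r(\xi)^2=2\int_0^\xi s\,p(s)\,ds$, and let $\Om\subset\R^2$ be the disc of radius $r(1)$ about the origin. We use the coordinates $(\xi,\vartheta)$ given by $x=r(\xi)(\cos\vartheta,\sin\vartheta)$. With $P$ the orthogonal projection onto the radial direction, put
\begin{equation}\label{Adef}
A=\xi^2\,\frac{r'}{r}\,P+\xi^2\,\frac{r}{r'}\,(I-P),\qquad A(0)=0 .
\end{equation}
By \eqref{p1}, $1\le\xi r'/r\le1+\nu/2$. So $A$ is continuous on $\ol\Om$, and it is real analytic and positive definite on $\ol\Om\setminus\{0\}$. Thus (H) holds with $K=\{0\}$.

Set $V(\xi)=p(\xi)/\xi$ and $v=\xi u$. For $u\in C_0^\infty(\Om\setminus\{0\})$,
\[
\|u\|^2=\iint V|v|^2\,d\xi\,d\vartheta,\qquad
\mathfrak a(u,u)=\iint\xi^2(|u_\xi|^2+|u_\vartheta|^2)\,d\xi\,d\vartheta=\iint(|v_\xi|^2+|v_\vartheta|^2)\,d\xi\,d\vartheta .
\]
These functions are dense in the form domain, since $A$ is bounded and a point has zero capacity in the plane. Hence, on the Fourier mode $e^{i\ell\vartheta}$, the operator $L$ becomes
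\[
L_\ell=V^{-1}(-\partial_\xi^2+\ell^2)\quad\text{in }L^2((0,1);V\,d\xi),\qquad\text{with form domain }H_0^1(0,1).
\]
Hardy's inequality gives
\begin{equation}\label{hardy1}
\int_0^1V|v|^2\,d\xi\le\int_0^1\frac{|v|^2}{\xi}\,d\xi\le2\|v\|_{L^2(0,1)}\|v'\|_{L^2(0,1)} ,
\end{equation}
so $L_\ell$ has compact resolvent. For $\ell\ne0$, \eqref{p1} gives $V\le p(1/|\ell|)(\xi^{-1}+|\ell|)$, and therefore
\begin{equation}\label{bottom}
L_\ell\ge\frac{|\ell|}{2p(1/|\ell|)} .
\end{equation}

\subsection{Control from an annulus}

\begin{lemma}\label{L:annulus}
There is an absolute constant $c_0\in(0,1)$ such that, for every open annulus $\om_0\subset\Om$ centered at $0$,
\[
\log\cost_{\om_0}(T)\le m(c_0T)^2+CT^{-2/\nu},\qquad0<T\le1 .
\]
\end{lemma}

\begin{proof}
We may assume that $\om_0=\{\xi\in J\}$ with $J\Subset(0,1)$. The constants below are independent of $\ell$. Let $\Phi(\xi,s;\mu)$ and $\Psi(\xi,s;\mu)$ be the solutions of
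\begin{equation}\label{ode}
y''=(\ell^2-\mu V)y
\end{equation}
with Cauchy data $(1,0)$ and $(0,1)$ at $\xi=s\in J$. They are entire in $\mu$, and $\partial_s\Psi=-\Phi$.

Put $b(\xi)=1+|\ell|+\sqrt{|\mu|/\xi}$. The function equal to $\exp\int_\xi^sb$ for $\xi<s$, and to $e^{b(s)(\xi-s)}$ for $\xi>s$, satisfies $y''\ge(\ell^2+|\mu|V)y$ on each side of $s$. Comparing the Volterra equations, we get $|\Phi|+|\Psi|\le C\exp(|\ell|+C\sqrt{|\mu|})$ on $(0,1)$.

Fix $\chi\in C_0^\infty(J)$ with integral one. Averaging Cauchy's formula for \eqref{ode} against $\chi$ and integrating by parts shows that every solution satisfies
\[
y(\xi)=\int_J\Theta(\xi,s;\mu)\,y(s)\,ds,\qquad\Theta=2\chi(s)\Phi-\chi'(s)\Psi=\sum_{n\ge0}\Theta_n(\xi,s)\mu^n .
\]
Cauchy's inequalities on the circle $|\mu|=n^2$ give $|\Theta_n|\le C^{n+1}e^{|\ell|}/(n!)^2$.

Let $v(t)=e^{-tL_\ell}v_0$, where $v_0$ is a finite sum of eigenfunctions and has norm one. Then
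\[
v(\tau,\xi)=\sum_{n\ge0}\int_J\Theta_n(\xi,s)\,(-\partial_t)^nv(\tau,s)\,ds .
\]
Let $\tau\le1$, and let $O\le1$ be the norm of $v$ in $L^2(J\times(0,\tau);V\,d\xi\,dt)$. The function $t\mapsto\int_\tau^tv|_J$ is holomorphic in the disc $|t-\tau|<\tau$. Its norm is at most $1$ there, and at most $O$ on $(0,\tau]$. By the two-constants theorem, its norm is at most $O^{\theta_0}$ for $|t-\tau|\le\tau/2$, with an absolute $\theta_0\in(0,1)$. Hence the norm of $\partial_t^nv(\tau)$ on $J$ is at most $(n+1)!\,(2/\tau)^{n+1}O^{\theta_0}$. Summing the series, we find
\[
\sup_\xi|v(\tau,\xi)|\le e^{|\ell|+C/\tau}\,O^{\theta_0}.
\]
Since $\|v_\xi(\tau)\|_{L^2(0,1)}\le\tau^{-1/2}$, inequality \eqref{hardy1} yields \eqref{interp} on this Fourier mode, with $\theta=\theta_0/2$ and $M(\tau)=e^{|\ell|/2+C/\tau}$. By Lemma \ref{L:iter}, the cost on this mode in time $T/2$ is at most $\exp(|\ell|/\theta_0+C/T)$.

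Let $c_0=\theta_0/8$ and $t=c_0T$. If $|\ell|\ge m(t)t^{-1/\nu}$, then $p(1/|\ell|)\le2t$ by \eqref{p2}. By \eqref{bottom}, the decay during $(T/2,T)$ then cancels the factor $e^{|\ell|/\theta_0}$. The Fourier modes are orthogonal on $\om_0$, so
\[
\log\cost_{\om_0}(T)\le\theta_0^{-1}m(t)t^{-1/\nu}+C/T\le m(t)^2+CT^{-2/\nu}. \qedhere
\]
\end{proof}

\subsection{Complex angular frequencies}

We now continue an eigenvalue of $L_\ell$ to complex $\ell$, almost up to the imaginary axis. Let
\[
\D=\{\ell\in\C:\ |\ell|\ge R,\ \re\ell\ge|\ell|^{1/2}\}.
\]

\begin{lemma}\label{L:branch}
If $\nu$ is small enough and $R$ is large enough, independently of $m$, then there are holomorphic functions $\ell\mapsto\mu(\ell)\in\C$ and $\ell\mapsto e_\ell\in L^2((0,1);V\,d\xi)$ on $\D$ with the following properties. For integers $\ell\in\D$, one has $e_\ell\ne0$ and $L_\ell e_\ell=\mu(\ell)e_\ell$. For all $\ell\in\D$,
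\begin{gather}
\Big|\frac{\mu(\ell)\,p(1/|\ell|)}{\ell}-2\Big|\le\frac1{10},\qquad\|e_\ell\|_{L^2(V\,d\xi)}\le Ce^{C|\ell|^{1/4}},\label{br1}\\
|\arg\mu(\ell)|\ge|\arg\ell|-Ce^{-\re\ell/2}.\label{br2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\phi(\xi;\mu,\ell)$ be the solution of \eqref{ode} defined by
\[
\phi(\xi)=\xi+\int_0^\xi(\xi-s)\big(\ell^2-\mu V(s)\big)\phi(s)\,ds .
\]
It is holomorphic for $\xi\in\C\setminus(-\infty,0]$, and entire in $(\mu,\ell)$. We look for a zero of $\mu\mapsto\phi(1;\mu,\ell)$. For $\ell\in\D$ and $\re\zeta>0$, the function $y(\zeta)=\ell\,\phi(\zeta/\ell)$ solves
\begin{equation}\label{coulomb}
y''=(1-\la W)y,\qquad\la=\frac{\mu\,p(1/|\ell|)}{\ell},\qquad W(\zeta)=\frac{p(\zeta/\ell)}{\zeta\,p(1/|\ell|)} .
\end{equation}
We restrict attention to $|\la-2|\le1$. By \eqref{p1}, $|\zeta W|\le2$ for $|\zeta|\le1$, and $|\la W|\le6|\zeta|^{-3/4}$ for $|\zeta|\ge1$. In particular, $|\la W|\le1/2$ for $|\zeta|\ge30$. Moreover, $\zeta W\to1$ as $\nu\to0$, locally uniformly on $(0,\infty)$ and uniformly in $\ell$ and $m$.

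\emph{Step 1: the solution that vanishes at $\zeta=\ell$.} For a solution $\psi$ of \eqref{coulomb}, put $\mathcal N=|\psi|^2+|\psi'|^2$. We use two observations.
\begin{itemize}
\item[(a)] Along a vertical segment in $1\le|\zeta|\le|\ell|$, the quantity $\mathcal N$ changes by a factor of at most $e^{C|\ell|^{1/4}}$. Indeed, its derivative along the segment is bounded by $|\la W|\mathcal N$.
\item[(b)] Along a horizontal segment in $|\zeta|\ge30$, we have $(|\psi|^2)''\ge\mathcal N$. On such a segment of length one, $\max|\psi'|\le C\max|\psi|$.
\end{itemize}
Let $\psi(\ell)=0$, $\psi'(\ell)=1$, and $X=\re\ell\ge|\ell|^{1/2}$. By (b), $|\psi(\ell-X/2)|^2\ge ce^{X/2}$. We use (a) to move from $\ell$ and from $\ell-X/2$ to the real axis. For large $R$ this gives
\begin{equation}\label{drop}
\mathcal N(X/2)\ge e^{X/4}\mathcal N(X).
\end{equation}
If $(|\psi|^2)'(X/2)\ge0$, then (b) would make $|\psi|$ nondecreasing on $[X/2,X]$, and so $\mathcal N(X/2)\le C\mathcal N(X)$. This contradicts \eqref{drop}. Thus $(|\psi|^2)'(X/2)<0$.

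By convexity, $|\psi|$ decreases on $[30,X/2]$, so $\psi(30)\ne0$. We now normalize $\psi$ by $\psi(30)=1$. On $[30,X/2]$ we compare $|\psi|^2$ with $\cosh(X/2-\zeta)/\cosh(X/2-30)$. On $[X/2,X]$ we use convexity and \eqref{drop}. The result is
\begin{equation}\label{decay}
\mathcal N(\zeta)\le Ce^{-\min\{\zeta,X/2\}},\qquad30\le\zeta\le X .
\end{equation}

\emph{Step 2: the eigenvalue.} The Wronskian of $\psi$ and $y$ is holomorphic in $\la$ and uniformly bounded. It has the same zeros as $\phi(1;\mu,\ell)$, with the same multiplicities. Let $\nu\to0$ and $R\to\infty$ along any sequence of choices of $m$ and $\ell\in\D$. Then $y$ converges to the regular solution of the Coulomb equation $y''=(1-\la/\zeta)y$. By \eqref{decay}, $\psi$ converges to its decaying solution, which is a multiple of the Whittaker function $W_{\la/2,1/2}(2\zeta)$. The limiting Wronskian is therefore a nonvanishing multiple of $1/\Gamma(1-\la/2)$. Its only zero in $|\la-2|<1$ is the simple zero $\la=2$.

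By Hurwitz's theorem, we can fix $\nu$ and $R$ so that, for all $m$ and all $\ell\in\D$, there is exactly one zero in $|\la-2|\le1/2$, and this zero is simple and lies in $|\la-2|\le1/10$. It defines $\mu(\ell)$, which is holomorphic by the implicit function theorem applied to $\phi(1;\mu,\ell)$. We put $e_\ell(\xi)=\ell\,\phi(\xi;\mu(\ell),\ell)=y(\ell\xi)$. For integer $\ell$ this function belongs to $H_0^1(0,1)$ and is an eigenfunction.

\emph{Step 3: the estimates.} At this zero, $y=y(30)\psi$ with $|y(30)|\le C$. So $y$ and $y'$ are bounded on $(0,X]$. The Volterra equation gives $|y(\zeta)|\le C|\zeta|$ for $|\zeta|\le2$. Any other point of the segment $[0,\ell]$ is reached from $[1,X]$ by a vertical segment followed by a horizontal segment of length at most one, both in $|\zeta|\ge1$. By (a),
\[
|y(\zeta)|\le C\min\{1,|\zeta|\}\,e^{C|\ell|^{1/4}}\quad\text{on }[0,\ell].
\]
This completes the proof of \eqref{br1}.

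Finally, multiply \eqref{coulomb} by $\bar y$ and integrate over $(0,X/2)$. By \eqref{decay},
\[
\la\int_0^{X/2}W|y|^2\,d\zeta=\int_0^{X/2}(|y'|^2+|y|^2)\,d\zeta+O(e^{-X/2}).
\]
The integral on the right is bounded below by an absolute constant. If $\im\ell\ge0$, then $\re W>0$ and $\im W\le0$ on the positive axis. Hence $\arg\la\ge-Ce^{-X/2}$. Since $\arg\mu=\arg\ell+\arg\la$, this proves \eqref{br2}. The case $\im\ell\le0$ is symmetric.
\end{proof}

\subsection{Failure of null controllability from a sector}

\begin{lemma}\label{L:sector}
Suppose that $\int_0^1\log m\,dt=\infty$, and let $\om\subset\Om\cap\{|\vartheta|\le a\}$ with $a<\pi$. Then $\cost_\om(T)=\infty$ for every $T>0$.
\end{lemma}

\begin{proof}
Take $R$ to be a half-integer, and fix an integer $\ell_0>R$. We work with the unknown $v=\xi u$. Suppose that a control $f$ steers the state $\ol{e_{\ell_0}}\,e^{-i\ell_0\vartheta}$ to zero in time $T$. The function
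\[
G(\ell)=\int_0^T\!\!\iint_\om f\,e^{-\mu(\ell)(T-t)}e_\ell(\xi)\,e^{i\ell\vartheta}\,V\,d\xi\,d\vartheta\,dt
\]
is holomorphic on $\D$. By Duhamel's formula, it vanishes at every integer of $\D$ other than $\ell_0$, while $G(\ell_0)\ne0$. We show that this is impossible, by an argument of Carlson type.

The function
\[
g(\ell)=\frac{(\ell-\ell_0)\,G(\ell)}{\sin\pi\ell}\,e^{-\sqrt\ell}
\]
is holomorphic on $\D$. By \eqref{br1}, and by the maximum principle on the discs of radius $1/4$ about the integers,
\begin{equation}\label{gbound}
|g(\ell)|\le Ce^{-(\pi-a)|\im\ell|}\qquad\text{whenever }\ell\in\D\text{ and }\re\mu(\ell)\ge0 .
\end{equation}

By \eqref{br1} and \eqref{p1}, we have $|\ell|\le|\mu|\le C|\ell|^{5/4}$ and $|\arg\mu-\arg\ell|\le1/10$. In particular, $\re\mu^{3/4}\ge c|\mu|^{3/4}$. On the curve $\re\ell=|\ell|^{1/2}$, inequality \eqref{br2} gives
\[
\re\mu\le C|\mu|\,|\ell|^{-1/2}\le C|\mu|^{3/5}.
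\]
We can therefore choose $z_0>0$ so that $z(\ell)=\mu-\mu^{3/4}-z_0$ has negative real part on $\partial\D$. The set
\[
\D'=\{\ell\in\D:\ \re z(\ell)>0\}
\]
is open and contains all large integers. Estimate \eqref{gbound} holds on its closure.

On $\partial\D'$ we have $z=is$ with $s$ real. As $|\ell|\to\infty$ on this boundary, $|s|\sim|\mu|$ and $|\arg\mu|\to\pi/2$. For large $|\ell|$ it follows that
\[
|\im\ell|\ge|\ell|/2\ge c|\mu|\,p(1/|\ell|)\ge c|\mu|\,p(1/|\mu|)\ge c'|s|\,p(1/|s|).
\]
Hence $\log|g|\le C-c|s|\,p(1/|s|)$ on $\partial\D'$.

Let $P_n$ be the Poisson integral, in the right half-plane, of $\min\{n,\ c|s|\,p(1/|s|)\}$. The function $\log|g|+P_n\circ z$ is subharmonic and bounded above in $\D'$, and it is at most $C$ on $\partial\D'$. By the Phragm\'en--Lindel\"of principle, it is at most $C$ in $\D'$. But \eqref{p2} and the hypothesis give $\int_1^\infty p(1/s)\,ds/s=\infty$, so $P_n\to\infty$ at every point of the open half-plane. Thus $g=0$ in $\D'$. The interior of $\D$ is connected, so $G\equiv0$. This contradicts $G(\ell_0)\ne0$.
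\end{proof}

We can now state the optimality of Theorem \ref{T:move}.

\begin{theorem}\label{T:sharp}
There is an absolute constant $\kappa_0$ with the following property. Let $M:(0,1]\to[1,\infty)$ be any nonincreasing function that violates \eqref{loglog}. Then there exist a disc $\Om\subset\R^2$ centered at $0$ and a matrix $A\in C(\ol\Om)$, real analytic and positive definite on $\ol\Om\setminus\{0\}$, such that:
\begin{itemize}
\item[\rm(i)] equation \eqref{eq} is null controllable in every time from every open annulus $\om_0\subset\Om$ centered at $0$, and
\[
\cost_{\om_0}(T)\le M(T)\exp(C_{\om_0}T^{-\kappa_0}),\qquad0<T\le1;
\]
\item[\rm(ii)] equation \eqref{eq} is not null controllable in any time from any set contained in a sector with vertex $0$ and opening less than $2\pi$. This includes every open disc in $\Om$ that does not contain $0$.
\end{itemize}
\end{theorem}

\begin{proof}
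Take \eqref{Adef} with $m(t)^2=1+\log M(\min\{1,t/c_0\})$. Then $\int_0^1\log m\,dt=\infty$. Lemma \ref{L:annulus} gives (i) with $\kappa_0=2/\nu$. Lemma \ref{L:sector} and rotation invariance give (ii).
\end{proof}

\begin{remark}
Within the family \eqref{Adef} the dichotomy is exact. If $\int_0^1\log m\,dt<\infty$, then Lemma \ref{L:annulus} and Theorem \ref{T:move} give null controllability in every time from every set of positive measure. If the integral diverges, no sector of opening less than $2\pi$ controls in any time. For $m(t)=\exp(t^{-b})$, the cost from annuli is at most $\exp\exp(CT^{-b})$, and the transition occurs at $b=1$.
\end{remark}

\end{document}
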